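# Minimax smoothers and the estimation of residual variance

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that the errors in a nonparametric regression are normal and that the curve obeys a quadratic roughness bound. The nonnegative quadratic estimator of variance that minimizes maximum squared bias plus null variance is then known to be a normalized residual sum of squares about a minimax linear smoother. We ask what remains of this for an arbitrary class of curves, compact modulo a linear space. For a class of full dimension, exact agreement for all error covariances characterizes ellipsoids, up to symmetric convex hull. For every class, a suitably tuned minimax smoother loses at most $c_0\simeq1.1646$ times as many degrees of freedom as the best nonnegative quadratic estimator, and its efficiency is at least the square of the best efficiency. Neither the constant nor the exponent can be improved. For Hölder functions of order $\alpha<1$, observed on a uniform random design in more than $4\alpha$ dimensions, no amount of undersmoothing attains the optimal rate.

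*Some key words:* Degrees of freedom; Ellipsoid; Minimax linear estimator; Quadratic form; Random design; Undersmoothing.

## 1. Introduction

### 1·1. *The regression problem*

Let
$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\ldots,n),$$
where the errors are independent $N(0,\sigma^2)$ and the curve $g$ belongs to a given class. One may wish to estimate either $g$ or $\sigma^2$, and each problem has its own minimax theory.

For the class $\int g''^2\le C$ the two theories are linked. Speckman (1985) found the minimax linear estimator of $g$; see also Pinsker (1980). Buckley, Eagleson & Silverman (1988) found the minimax nonnegative quadratic estimator of $\sigma^2$. They observed that, for a criterion close to mean squared error, the optimum is exactly the normalized residual sum of squares about Speckman's estimator, with a different value of the smoothing parameter. The same holds for any quadratic constraint.

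Their observation comes from comparing two explicit formulae. It is natural to ask whether there is a principle behind it. If we know how to smooth optimally over a class, do we thereby know how to estimate the variance? We determine when this is exactly true, and how far it can fail.

### 1·2. *Estimating the variance from residuals*

Residual estimators have usually been studied one smoother at a time. Hall & Marron (1990) showed that kernel residuals attain the optimal first- and second-order rates over smoothness classes. Carter & Eagleson (1992) compared estimators based on smoothing splines, and Golubev & Krymova (2017) treated ordered spectral smoothers with a data-driven parameter. Wang, Brown, Cai & Levine (2008) showed that the amount of smoothing that suits the mean can be too great for the variance. We allow any amount of smoothing, so the losses found below cannot be cured by undersmoothing.

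For rough curves and random designs, the optimal rates are attained by differencing unusually close observations. See Robins, Li, Tchetgen & van der Vaart (2008), Shen, Gao, Witten & Han (2020), Aronow & Lopatto (2026) and Dobriban, Mukherjee, Robins & Wang (2026). For Hölder classes of order less than one, we show that the residuals of minimax linear smoothers miss this gain entirely.

Minimax linear estimation over general sets was studied by Pilz (1986) and Donoho, Liu & MacGibbon (1990), and the minimax quadratic estimation of quadratic functionals by Donoho & Nussbaum (1990). Sets on which different separable convex criteria have a common minimizer are studied in optimization theory (Schoot Uiterkamp, 2025). We know of no earlier comparison of the two statistical problems for general classes.

## 2. Main results

### 2·1. *A general class of regressions*

The results are stated and discussed in this section and proved in § 3.

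Write $g$ also for the vector of values $g(t_i)$. We suppose that it ranges over $N+G$, where $N$ is a linear space and $G$ is a compact subset of $N^\perp$ containing a nonzero vector. In the spline problem, $N$ consists of the straight lines. A quadratic form or residual vector with bounded bias must annihilate $N$. We therefore project onto $N^\perp$, which we identify with $\mathbb R^m$, where $m=n-\dim N$.

Each nonzero nonnegative-definite $m\times m$ matrix $D$ gives an estimator $Y^{\mathrm T}DY/\operatorname{tr}(D)$, which we call quadratic. Put
$$h(D)=\max_{g\in G}g^{\mathrm T}Dg,\qquad \beta(D)=\frac{h(D)}{\operatorname{tr}(D)},\qquad \nu(D)=\frac{\{\operatorname{tr}(D)\}^2}{\operatorname{tr}(D^2)}.$$
Thus $\beta(D)$ is the maximum bias, and $2\sigma^4/\nu(D)$ is the variance when $g=0$. The criterion for which Buckley et al. found their agreement is
$$K(D)=\beta(D)^2+2\sigma^4/\nu(D).$$

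The mean squared error contains the further term $4\sigma^2g^{\mathrm T}D^2g/\{\operatorname{tr}(D)\}^2$, which is at most $4\sigma^2\beta(D)\nu(D)^{-1/2}$. Hence the maximum mean squared error $M(D)$ satisfies
$$K(D)\le M(D)\le(1+\surd2)K(D).\tag{2·1}$$

An unbiased chi-squared estimator on $k$ degrees of freedom has risk $2\sigma^4/k$. We accordingly define the efficiency of $D$, and the number of degrees of freedom that it loses, by
$$e(D)=\frac{2\sigma^4}{mK(D)},\qquad L(D)=m\{1-e(D)\}.$$

Turning to the curve, for $\tau>0$ let $A_\tau$ be the matrix that minimizes
$$\max_{g\in G}\|Ag-g\|^2+\tau\operatorname{tr}(A^{\mathrm T}A).\tag{2·2}$$
This is the minimax linear smoother for error variance $\tau$. Varying $\tau$ is equivalent to dilating the class, so $\tau$ is a smoothing parameter. The smoother is unique and symmetric, and its residual sum of squares has matrix
$$D_\tau=(I-A_\tau)^2.$$
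We call the corresponding estimator of $\sigma^2$ a *residual estimator*. For $\int g''^2\le C$ the $A_\tau$ are Speckman's smoothers. If instead each Demmler–Reinsch component of $\int g''^2$ is separately bounded by $C$, they are the ordinary smoothing splines.

The quantities to be compared are
$$e_{\rm opt}=\max_De(D),\qquad e_{\rm res}=\sup_{\tau>0}e(D_\tau).$$
As in Buckley et al., both optimizations may use the signal-to-noise ratio.

### 2·2. *When the two problems have the same solution*

If the errors have a covariance matrix known up to the factor $\sigma^2$, a nonsingular transformation $T$ makes them independent and replaces $G$ by $TG$. Ellipsoids remain ellipsoids, so for them the agreement holds whatever the covariance. This turns out to characterize them.

**Theorem 2·1.** *Suppose that $G$ spans $\mathbb R^m$. Then $e_{\rm res}=e_{\rm opt}$ for the class $TG$, for every nonsingular $T$ and every $\sigma>0$, if and only if the convex hull of $G\cup(-G)$ is an ellipsoid.*

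The new assertion is the necessity. One cannot confine attention to a single covariance. For the cube $[-1,1]^m$, for example, every $D_\tau$ is a multiple of $I$, and $I$ is optimal.

### 2·3. *The loss for an arbitrary class*

Although exact agreement is exceptional, approximate agreement in degrees of freedom is universal. To define the constant, put
$$f_1(v)=\max_{0\le b\le1}\{(1-b^2)^2+2vb(1-b)\},\qquad f_2(v)=1+\max_{1/2\le b\le1}\frac{(1-b)(b+b^2-v)^2}{2vb}.$$
Let $v_0\simeq0.755$ be the root of $f_1(v)=f_2(v)^2$ in $(0.75,0.76)$, and let
$$c_0=f_1(v_0)\simeq1.1646.$$

**Theorem 2·2.** *For every $G$ and $\sigma$, the equation $\tau h(D_\tau)=2v_0\sigma^4$ has a solution $\tau$, and for this $\tau$*
$$L(D_\tau)\le c_0\min_DL(D).$$

The rule for $\tau$ involves only the smoother, so the optimal $D$ need not be found. Whenever some quadratic estimator is asymptotically efficient, so is this residual estimator, and its second-order term is less than one sixth larger than the best.

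The conclusion changes little if $M$ replaces $K$. With $L^*=\min L(D)$, every quadratic estimator then loses at least $L^*$ degrees of freedom, and $D_\tau$ loses at most $c_0L^*+(8c_0L^*)^{1/2}$.

Theorem 2·2 says little when most degrees of freedom must be lost. The next result covers that case.

**Theorem 2·3.** *For any quadratic estimator $D$, let $\kappa=\frac12[1+\{m/\nu(D)\}^{1/2}]$. For every $\tau>0$,*
$$\beta(D_\tau)+\tau\le\kappa\{\beta(D)+\tau\},\qquad \nu(D_\tau)\ge\nu(D)\left\{\frac{\tau}{\beta(D)+\tau}\right\}^2.$$

Together these bounds determine the worst case at both ends of the efficiency scale. For $0<e<1$, let $\phi(e)$ be the infimum of $e_{\rm res}$ over all $m$, $G$ and $\sigma$ for which $e_{\rm opt}\ge e$.

**Theorem 2·4.** *For $0<e<1$,*
$$\phi(e)\ge\max\{e^2,\ 1-c_0(1-e)\}.$$
*Moreover $1-\phi(e)\sim c_0(1-e)$ as $e\to1$, and $\phi(e)\sim16e^2$ as $e\to0$.*

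In particular, $c_0$ is the best constant in Theorem 2·2. We have not determined $\phi$ exactly at intermediate values.

The square law gives a threshold for consistency. Fix $\sigma$ and let $m\to\infty$, with the class allowed to vary. By (2·1), if some quadratic estimator has maximum mean squared error $O(m^{-1})$, then so has a residual estimator. If some quadratic estimator achieves $o(m^{-1/2})$, then a residual estimator is uniformly consistent.

The threshold $m^{-1/2}$ is sharp. In § 3·5 we give classes for which the best quadratic estimator achieves $O(m^{-1/2})$, while the maximum bias of every residual estimator stays bounded away from zero. These classes can be placed between an ellipsoid and any fixed enlargement of it. The exact agreement for ellipsoids is thus highly unstable.

### 2·4. *Rough curves and random designs*

A loss in rate also occurs in a standard model. Let $0<\alpha<1$, fix $\sigma$, and consider the functions on $[0,1]^q$ satisfying
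$$|g(s)-g(t)|\le\|s-t\|^\alpha.\tag{2·3}$$
Here $N$ consists of the constants. All criteria, and the smoothers, are computed for the realized design of $n\ge2$ points.

**Theorem 2·5.** *For the class (2·3) and every design,*
$$\inf_\tau M(D_\tau)\le C(n^{-1}+n^{-4\alpha/q}),$$
*where $C$ depends only on $\alpha$, $q$ and $\sigma$. Suppose now that $q>4\alpha$ and that the design points are independent and uniform. For each $\eta>0$ there is $c>0$, not depending on $n$, such that with probability at least $1-\eta$*
$$\beta(D_\tau)\ge cn^{-2\alpha/q}\quad\text{for all }\tau>0.$$

When $q>4\alpha$, the best residual estimator therefore has maximum mean squared error of exact order $n^{-4\alpha/q}$ in probability. This is the rate associated with a regular grid. The close-pair estimator of Robins et al. (2008), which is quadratic, has the smaller order $n^{-8\alpha/(4\alpha+q)}$. The minimax smoother knows where the close pairs are, but for no value of its parameter does it give them enough weight in the residuals.

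## 3. Technical details

### 3·1. *Preliminaries*

Let $\mathcal S$ be the convex hull of the matrices $gg^{\mathrm T}$ with $g\in G$, so that $h(D)=\max_{\Sigma\in\mathcal S}\operatorname{tr}(\Sigma D)$. The following is the familiar Bayes description of a minimax linear estimator; compare Pilz (1986).

**Lemma 3·1.** *For each $\tau>0$ there is exactly one $\Sigma_\tau\in\mathcal S$ such that $W_\tau=(\tau I+\Sigma_\tau)^{-1}$ satisfies*
$$\operatorname{tr}(\Sigma_\tau W_\tau^2)=h(W_\tau^2).\tag{3·1}$$
*It is continuous in $\tau$, and the unique minimizer of (2·2) is $A_\tau=I-\tau W_\tau$.*

*Proof.* Equation (3·1) is the first-order condition for minimizing the strictly convex function $\operatorname{tr}\{(\tau I+\Sigma)^{-1}\}$ over the compact convex set $\mathcal S$. This gives existence, uniqueness and continuity.

The criterion (2·2) is at least $\operatorname{tr}\{(I-A)\Sigma_\tau(I-A)^{\mathrm T}\}+\tau\operatorname{tr}(A^{\mathrm T}A)$. This lower bound has the unique minimizer $I-\tau W_\tau$, and there it equals (2·2), by (3·1). □

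Thus $D_\tau=\tau^2W_\tau^2$, and (3·1) gives
$$\beta(D_\tau)+\tau=\operatorname{tr}(W_\tau)/\operatorname{tr}(W_\tau^2).\tag{3·2}$$

If $G$ is a box $\{g:g_i^2\le s_i\}$, independent random signs show that $\operatorname{diag}(s_i)\in\mathcal S$. This matrix satisfies (3·1), so it is $\Sigma_\tau$ for every $\tau$.

Finally, define
$$J(D)=\operatorname{tr}\{(I-D)^2\}+h(D)^2/(2\sigma^4).$$
Minimizing a quadratic in $\lambda$ shows that
$$L(D)=\min_{\lambda>0}J(\lambda D).\tag{3·3}$$

### 3·2. *Proof of Theorem 2·1*

Sufficiency is the result of Buckley et al., which we verify briefly. The function $h$ is unchanged on passing to the symmetric convex hull, so take $G=\{g:\sum\omega_ig_i^2\le1\}$.

If $h(D)=t$, then $d_{ii}\le t\omega_i$. Hence $J(D)\ge J(B^2)$, where $B^2=\operatorname{diag}\{\min(1,t\omega_i)\}$. If $B=I$, then $B^2=\lim_{\tau\to\infty}D_\tau$. Otherwise choose $\tau$ so that $\Sigma=\tau(B^{-1}-I)$ has $\sum\omega_i\Sigma_{ii}=1$. Then $\Sigma\in\mathcal S$ and (3·1) holds, so $B^2=D_\tau$. Sufficiency follows from (3·3).

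For necessity, let $\mathcal P=\{D\ge0:h(D)\le1\}$, which is compact because $G$ spans. Say that $S$ *supports* $D\in\mathcal P$ if $D$ maximizes $\operatorname{tr}(S\,\cdot)$ over $\mathcal P$. The proof has four stages.

*First stage.* We show that the following property holds.

(P) For each positive-definite $V$ there are positive-definite $S$ and $D$ such that $SDS=V$, and both $S$ and $V$ support $D$.

A change of coordinates $g\mapsto Tg$ sends $D$ to $(T^{\mathrm T})^{-1}DT^{-1}$, and sends $S$ and $V$ to $TST^{\mathrm T}$ and $TVT^{\mathrm T}$. It preserves these relations and the hypothesis of the theorem. We may therefore take $V=I$.

Let $\beta_*=\min_D\beta(D)>0$. The $D_\tau$ do not depend on $\sigma$. Letting $\sigma\to0$ in the equality $e_{\rm res}=e_{\rm opt}$ thus gives $\inf_\tau\beta(D_\tau)=\beta_*$. Put
$$S_\tau=\beta_*(\Sigma_\tau+\tau I)/(\beta_*+\tau).$$
Since $\beta_*\operatorname{tr}(D)\le h(D)$, and by (3·2),
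$$\operatorname{tr}(S_\tau D)\le h(D)\quad(D\ge0),\qquad\operatorname{tr}(S_\tau^{-1})\ge\beta_*\operatorname{tr}(S_\tau^{-2}).\tag{3·4}$$
The first inequality bounds $\operatorname{tr}(S_\tau)$. The second, with the Cauchy–Schwarz inequality, gives $\operatorname{tr}(S_\tau^{-2})\le m/\beta_*^2$.

Along a sequence for which $\beta(D_\tau)\to\beta_*$, the $S_\tau$ therefore have a positive-definite limit point $S$. Let $D=S^{-2}/h(S^{-2})$. Then $\beta(D)=\beta_*$, so $I$ supports $D$. By (3·4), $\operatorname{tr}(SD)\ge\beta_*\operatorname{tr}(D)=1$, whereas $\operatorname{tr}(SD')\le1$ on $\mathcal P$. So $S$ also supports $D$. Rescaling $S$ gives (P).

*Second stage.* Suppose that $S_1$ supports $D_1$ and that both are positive-definite. We claim that $S_1D_1S_1$ also supports $D_1$.

Take coordinates in which $S_1D_1S_1=I$, and let $S_2,D_2$ be given by (P) for $V=I$. Then $D_j=S_j^{-2}$. The two support relations imply that
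$$0\le\operatorname{tr}\{(S_1-S_2)(S_1^{-2}-S_2^{-2})\}=\sum_{i,j}(\lambda_i-\mu_j)(\lambda_i^{-2}-\mu_j^{-2})(u_i^{\mathrm T}w_j)^2,$$
where $(\lambda_i,u_i)$ and $(\mu_j,w_j)$ are the eigenvalues and orthonormal eigenvectors of $S_1$ and $S_2$. No term is positive, so all vanish. Hence $S_1=S_2$ and $D_1=D_2$, which proves the claim.

*Third stage.* Each positive-definite $V$ supports only one matrix. By (P) it supports a positive-definite $D$. Suppose that it also supports $D+H$.

For $0<t<1$ it then supports the positive-definite matrix $D+tH$, and by the second stage so does $V(D+tH)V$. A linear function maximized at an interior point of a segment is constant on it. Therefore $\operatorname{tr}\{V(D+tH)VH\}=0$ for $0<t<1$. This gives $\operatorname{tr}(VHVH)=0$, and so $H=0$.

*Fourth stage.* Let a positive-definite $V$ support $D$, and take coordinates in which $D=I$. By (P) and uniqueness, $V^{1/2}$ supports $I$. Repeating the argument, so do $V^{1/4},V^{1/8},\ldots$, and so does their limit $I$.

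Hence $\operatorname{tr}(D')\le m$ on $\mathcal P$. By the inequality of the arithmetic and geometric means, $D$ is the unique element of $\mathcal P$ with greatest determinant. This description does not depend on the coordinates or on $V$. Every positive-definite $V$ thus supports the same matrix $\Omega$, and it follows that $\mathcal P=\{D:0\le D\le\Omega\}$.

Taking $D=uu^{\mathrm T}$ shows that $\max_G(u^{\mathrm T}g)^2=u^{\mathrm T}\Omega^{-1}u$. The convex hull of $G\cup(-G)$ is therefore $\{g:g^{\mathrm T}\Omega g\le1\}$. □

### 3·3. *Proof of Theorem 2·2*

For $0.75\le v\le0.76$, the maximum defining $f_1$ is attained at the root of $2b^3-2(1+v)b+v=0$ in $(0,1)$. That defining $f_2$ is attained at the root of $4b^3-b^2-b=v$ in $(\frac12,1)$, where $b+b^2>v$. On this interval $f_1$ increases and $f_2$ decreases, and their values at the ends are as follows.

| $v$ | $f_1(v)$ | $f_2(v)^2$ |
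|---|---|---|
| 0.75 | 1.1629 | 1.1680 |
| 0.76 | 1.1664 | 1.1612 |

Thus $v_0$ is well defined and $1.162<c_0<7/6$. Write $v=v_0$ and $\gamma=c_0^{1/2}$. Let $b_1\simeq0.22$ and $b_2\simeq0.83$ be the two maximizers.

**Lemma 3·2.** *Let $0<b\le1$, $d\ge0$ and $x=(1-b)/b$. Then*
$$(1-b^2)^2+2vxb^2\le\gamma^2(1-d)^2+2v\gamma xd.\tag{3·5}$$
*With $x_j=(1-b_j)/b_j$, equality holds at $(b_1,d_1)$ and $(b_2,d_2)$, where $d_1=0$ and $d_2=1-vx_2/\gamma$. Also $\gamma d_2>b_2^2$.*

*Proof.* The right side is least at $d=\max(0,1-vx/\gamma)$. If $vx\ge\gamma$, its minimum is $\gamma^2=f_1(v)$, and (3·5) follows from the definition of $f_1$.

Otherwise the minimum is $2v\gamma x-v^2x^2$. Put $w=b+b^2$, so that $1-b^2=xw$. For $b<1$, inequality (3·5) then reduces to
$$x(w-v)^2\le2v(\gamma-1).$$
For $b\ge\frac12$ this holds because $\gamma=f_2(v)$. If $b<\frac12$ and $vx<\gamma$, then $x<1.5$ and $0.56<w<0.75$. The left side is then below $0.06$, while the right side exceeds $0.1$.

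The cases of equality follow from the definitions of $b_1$ and $b_2$. Finally, $\gamma d_2-b_2^2=\gamma-1+x_2(b_2+b_2^2-v)>0$. □

The function $\tau h(D_\tau)$ is continuous. It tends to zero with $\tau$, since $D_\tau\le I$. It tends to infinity with $\tau$, since $D_\tau\to I$. So the equation for $\tau$ has a solution.

For this $\tau$, use a basis in which $\tau W_\tau$ is diagonal, and write its entries as $b_{(i)}$. Then $\Sigma_\tau=\tau\operatorname{diag}(x_{(i)})$, where $x_{(i)}=(1-b_{(i)})/b_{(i)}$. For any $D\ge0$, diagonal or not,
$$h(D)\ge\tau\sum x_{(i)}d_{ii},\qquad\operatorname{tr}\{(I-D)^2\}\ge\sum(1-d_{ii})^2.$$
Both are equalities for $D=D_\tau$. Sum (3·5) over $i$ and substitute $v/\tau=h(D_\tau)/(2\sigma^4)$, to obtain
$$\operatorname{tr}\{(I-D_\tau)^2\}+\frac{2h(D_\tau)^2}{2\sigma^4}\le\gamma^2\operatorname{tr}\{(I-D)^2\}+\frac{2\gamma h(D)h(D_\tau)}{2\sigma^4}.$$
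Since $2\gamma h(D)h(D_\tau)\le\gamma^2h(D)^2+h(D_\tau)^2$, we have $J(D_\tau)\le c_0J(D)$. The theorem now follows from (3·3). □

To justify the remark about $M$, note that $D_\tau^2\le D_\tau$. The calculation leading to (3·3) then gives
$$m-2\sigma^4/M(D_\tau)\le J(D_\tau)+2h(D_\tau)/\sigma^2\le J(D_\tau)+\{8J(D_\tau)\}^{1/2},$$
and we have just shown that $J(D_\tau)\le c_0L^*$.

### 3·4. *Proof of Theorem 2·3*

Scale $D$ to have trace one, and write $\beta=\beta(D)$, $\nu=\nu(D)$ and $W=W_\tau$. By the Cauchy–Schwarz inequality,
$$\beta+\tau\ge\operatorname{tr}(W^{-1}D)\ge1/\operatorname{tr}(WD).\tag{3·6}$$

In any Euclidean space,
$$\langle a,w\rangle\langle b,w\rangle\le\tfrac12(\|a\|\|b\|+\langle a,b\rangle)\|w\|^2.$$
This is the inequality of Buzano (1974); the coefficient is the largest eigenvalue of $\frac12(ab^{\mathrm T}+ba^{\mathrm T})$. Applied to $I$, $D$ and $W$ with the trace inner product, it gives
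$$\operatorname{tr}(W)\operatorname{tr}(WD)\le\kappa\operatorname{tr}(W^2).$$
The first assertion follows from (3·2) and (3·6).

Since $D_\tau\le I$, we also have
$$\nu(D_\tau)\ge\operatorname{tr}(D_\tau)=\tau^2\operatorname{tr}(W^2)\ge\tau^2\nu\{\operatorname{tr}(WD)\}^2.$$
Another use of (3·6) gives the second assertion. □

### 3·5. *Proof of Theorem 2·4*

*Lower bounds.* Theorem 2·2 gives $\phi(e)\ge1-c_0(1-e)$, which is at least $e^2$ when $e\ge\frac14$.

Next let $e(D)\ge e$, and take any $R>1/e$. Put $r^2=m/\nu(D)$ and $y^2=R-r^2$, so that $\beta(D)\le y(2\sigma^4/m)^{1/2}$. Theorem 2·3, with $\tau=\theta y(2\sigma^4/m)^{1/2}$, gives
$$1/e_{\rm res}\le\{\kappa+(\kappa-1)\theta\}^2y^2+(1+1/\theta)^2r^2,\qquad\kappa=\tfrac12(1+r).$$

For $\theta=1$ the right side is $r^2(y^2+4)\le\frac14(R+4)^2$, which is at most $R^2$ when $R\ge4$. For $\theta=R^{-1/3}$ it is at most $R^2/16+O(R^{5/3})$, because $\kappa y\le\frac14R+\frac12R^{1/2}$.

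Letting $R\downarrow1/e$ shows that $\phi(e)\ge e^2$ for $e\le\frac14$, and that $\phi(e)\ge\{16+o(1)\}e^2$ as $e\to0$.

*Sharpness at low efficiency.* Take integers $0<\nu<m$, and put $r=(m/\nu)^{1/2}$. Let $G$ be the box with $\nu$ of its squared half-widths equal to $s_1=(2\sigma^4/\nu)^{1/2}$ and the others equal to $s_2=(1+r)s_1$. The projection onto the first $\nu$ coordinates has $K=4\sigma^4/\nu$. Hence $e_{\rm opt}\ge\nu/(2m)$.

On the other hand, $\beta(D_\tau)$ is a weighted mean of $s_1$ and $s_2$, with weights $\nu(\tau+s_1)^{-2}$ and $(m-\nu)(\tau+s_2)^{-2}$. It increases with $\tau$, so
$$\beta(D_\tau)\ge\frac{\nu/s_1+(m-\nu)/s_2}{\nu/s_1^2+(m-\nu)/s_2^2}=\tfrac12(1+r)s_1.\tag{3·7}$$
Thus $e_{\rm res}\le4(\nu/m)^2$. Letting $\nu/m\downarrow2e$ gives $\phi(e)\le16e^2$ for $e<\frac12$.

*Sharpness at high efficiency.* We first show that, for a box with all $s_i>0$, a stationary point of $\tau\mapsto J(D_\tau)$ is a global minimum. In this paragraph write $b_i=\tau/(\tau+s_i)$ and $\partial=\tau\,d/d\tau$, so that $\partial b_i=b_i(1-b_i)$. Put
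$$U_1=\sum b_i(1-b_i)^2,\qquad U_2=\sum b_i^2(1-b_i)^2(1+b_i).$$
Differentiation gives
$$\partial J(D_\tau)=2\tau h(D_\tau)U_1/\sigma^4-4U_2.\tag{3·8}$$
Let $\bar b_k$ be the mean of the $b_i$ weighted by the terms of $U_k$. Then $\partial\log U_1=1-3\bar b_1$ and $\partial\log U_2\le2-3\bar b_2$. The ratio $b_i(1+b_i)$ of the two weights increases with $b_i$, so $\bar b_2\ge\bar b_1$. Hence $\tau U_1/U_2$ is nondecreasing. As $h(D_\tau)$ is strictly increasing, (3·8) changes sign at most once, from negative to positive.

Now return to the constants $b_j,x_j,d_j$ of Lemma 3·2. Take a box with $m_j$ squared half-widths equal to $x_j$, for $j=1,2$. Let $D$ be diagonal, with corresponding entries $d_j$. For $\tau=1$, the matrix $D_1$ has corresponding entries $b_j^2$. Choose $\sigma$ so that (3·8) vanishes at $\tau=1$. Then $J(D_1)=\min_\tau J(D_\tau)$.

Let $m_1/m_2$ tend to the positive number $x_2(\gamma d_2-b_2^2)/(x_1b_1^2)$. Then $h(D_1)/h(D)\to\gamma$. Summing the equalities in (3·5) shows that also
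$$\operatorname{tr}\{(I-D_1)^2\}/\operatorname{tr}\{(I-D)^2\}\to\gamma^2.$$
We may therefore fix $m_1$, $m_2$ and $\sigma$ with $J(D_1)/J(D)$ as near to $c_0$ as we please.

Finally, append $k$ coordinates on which $g=0$, and extend $D$ by the identity. The $D_\tau$ are also extended by the identity. The value of $J(D)$ is unchanged, while $J(\lambda D_\tau)$ increases by $k(1-\lambda)^2$. As $k\to\infty$, this forces $\lambda\to1$ in (3·3). Since $0\le D_\tau\le I$ for all $\tau$, it follows that $\inf_\tau L(D_\tau)\to J(D_1)$.

Given $e$ near one, choose $k$ so that $m=\lceil J(D)/(1-e)\rceil$. Then $e_{\rm opt}\ge e$, and
$$1-e_{\rm res}\sim(1-e)J(D_1)/J(D)\quad(e\to1).$$
This completes the proof. □

*The examples mentioned in § 2·3.* In the first box, take $\nu\sim m^{1/2}$. The best quadratic estimator then has risk $O(m^{-1/2})$, but (3·7) is bounded away from zero.

To bring the class near an ellipsoid, let $u$ and $w$ be the sums of $g_i^2$ over the two groups of coordinates, divided by $\nu s_1$ and $(m-\nu)s_2$ respectively. For fixed $\epsilon>0$, enlarge the box to
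$$\{g:\epsilon u+w\le1+\epsilon,\ w\le1\}.$$
This set lies between the ellipsoid $\epsilon u+w\le1$ and its dilation by $(1+\epsilon)^{1/2}$.

For the matrices $D_\tau$ of the box, $g^{\mathrm T}D_\tau g$ is linear in $(u,w)$. The ratio of the coefficient of $u$ to that of $w$ is at most $\nu s_2/\{(m-\nu)s_1\}=1/(r-1)$. Once this is at most $\epsilon$, the maximum is still attained at $u=w=1$. By Lemma 3·1, the smoothers and (3·7) are then unchanged. The bias of the projection rises only by the factor $1+1/\epsilon$.

### 3·6. *Proof of Theorem 2·5*

Put $\ell=n^{-1/q}$. Constants $c$ and $C$ may change from line to line, but do not depend on $n$ or $\tau$. Matrices on $N^\perp$ are extended by zero to $\mathbb R^n$. The class consists of all vectors with
$$g_i-g_j\le\rho_{ij}=\|t_i-t_j\|^\alpha,$$
since each such vector extends to a function satisfying (2·3).

*The upper bound.* Divide the cube into $\lfloor(n/2)^{1/q}\rfloor^q$ equal cells, and pair the points within cells. This gives at least $n/4$ disjoint pairs. Their normalized differences are orthonormal vectors $u$ satisfying $(u^{\mathrm T}g)^2\le C\ell^{2\alpha}$.

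The projection onto their span has $\nu\ge n/4$ and $\beta\le C\ell^{2\alpha}$. Theorem 2·3 with $\tau=\ell^{2\alpha}$, together with (2·1), proves the first assertion.

For the lower bound, write $W=W_\tau$ and $Q=W^2$, so that $\beta(D_\tau)=h(Q)/\operatorname{tr}(Q)$. We bound the numerator and denominator separately.

*The numerator.* For the vectors $u$ just constructed, $u^{\mathrm T}Wu\ge(\tau+u^{\mathrm T}\Sigma_\tau u)^{-1}$. Hence
$$\operatorname{tr}(W)\ge cn/(\tau+\ell^{2\alpha}).\tag{3·9}$$

Let $\delta_i$ be the distance from $t_i$ to its nearest neighbour. Partition the indices into
$$I_0=\{i:\delta_i>\ell\},\qquad I_k=\{i:2^{-k}\ell<\delta_i\le2^{1-k}\ell\}\quad(k\ge1),$$
and let $n_k=|I_k|$. For $i\in I_k$ put
$$a_i=\bar a_k=\tfrac14(2-2^\alpha)(2^{-k}\ell)^\alpha.$$
Every vector $(\pm a_1,\ldots,\pm a_n)$ belongs to the class. Averaging over the signs gives
$$h(Q)\ge\sum a_i^2Q_{ii}\ge\sum a_i^2W_{ii}^2\ge\{\operatorname{tr}(W)\}^2\Big/\sum a_i^{-2}.\tag{3·10}$$

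*The denominator.* We shall show that, for every $\tau$,
$$\operatorname{tr}(Q)\le48^2H^8,\qquad H=\sum_kn_k^{1/8}\bar a_k^{-1/2}.\tag{3·11}$$
The idea is that each curve in the class can be perturbed at all design points at once, and that a least favourable curve cannot be made worse by doing so.

For $g$ in the class, let $\lambda_{ij}=\rho_{ij}-(g_i-g_j)\ge0$. The function $x^\alpha+y^\alpha-(x+y)^\alpha$ increases in each argument. Therefore, for $j,k\ne i$,
$$\lambda_{ij}+\lambda_{ki}\ge\rho_{ij}+\rho_{ki}-\rho_{kj}\ge(2-2^\alpha)\delta_i^\alpha\ge4a_i.$$
For each $i$, then, either $\lambda_{ij}\ge2a_i$ for all $j\ne i$, or $\lambda_{ki}\ge2a_i$ for all $k\ne i$. In the first case allow $g_i$ to rise by at most $a_i$. Otherwise allow it to fall by at most $a_i$. Each move uses at most half the slack in any constraint, so all the moves may be made together.

If $g$ maximizes $g^{\mathrm T}Qg$, each such displacement $z$ satisfies $z^{\mathrm T}Qz\le-2z^{\mathrm T}Qg$. Any $z$ with $|z_i|\le a_i$ is the difference of two permitted displacements with disjoint supports. For all such $z$, it follows that
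$$z^{\mathrm T}Qz\le4\sum|z_i|\,|(Qg)_i|.\tag{3·12}$$

By (3·1), $\Sigma_\tau=E(gg^{\mathrm T})$ for a distribution concentrated on maximizing vectors $g$. Let $\xi_i$ be the Euclidean length of row $i$ of $Q$, and put $Z=\sum\xi_i$. Then
$$E\{(Qg)_i^2\}=(Q\Sigma_\tau Q)_{ii}\le(W^3)_{ii}\le\{(W^4)_{ii}\}^{3/4}=\xi_i^{3/2}.$$

Let $y$ be any vector of signs, and let $y^{(k)}$ agree with $y$ on $I_k$ and vanish elsewhere. Average (3·12) over $g$, with $z=\bar a_ky^{(k)}$, and apply Hölder's inequality. The result is
$$\|Wy^{(k)}\|^2\le4\bar a_k^{-1}\sum_{i\in I_k}\xi_i^{3/4}\le4\bar a_k^{-1}n_k^{1/4}Z^{3/4}.$$
Summing the norms over $k$ gives $\|Wy\|\le2Z^{3/8}H$.

We now use the random-sign argument of Littlewood (1930). For independent uniform signs $y_j$, Khintchine's inequality gives $E|(Qy)_i|\ge\xi_i/\surd3$. Hence there are sign vectors $y$ and $y'$ with
$$Z/\surd3\le y'^{\mathrm T}Qy\le\|Wy'\|\,\|Wy\|\le4Z^{3/4}H^2.$$
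Thus $Z\le48^2H^8$. Since $\operatorname{tr}(Q)\le Z$, this proves (3·11).

*Completion of the proof.* For a uniform random design, $\operatorname{pr}(\delta_i\le x)\le Cnx^q$, and so $E(n_k)\le Cn2^{-kq}$. Because $q>4\alpha$, Jensen's inequality and summation of geometric series give
$$E(H)\le C(n\ell^{-4\alpha})^{1/8},\qquad E\Big(\sum a_i^{-2}\Big)\le Cn\ell^{-2\alpha}.$$
By Markov's inequality, both variables obey bounds of these orders on an event of probability at least $1-\eta$. This event does not involve $\tau$.

On it, (3·11) and the trivial bound $\operatorname{tr}(Q)\le n/\tau^2$ imply that $\operatorname{tr}(Q)\le Cn/(\tau+\ell^{2\alpha})^2$. By (3·9) and (3·10), $h(Q)\ge cn\ell^{2\alpha}/(\tau+\ell^{2\alpha})^2$. Hence $\beta(D_\tau)\ge c\ell^{2\alpha}$ for every $\tau$. □

For completeness, we verify the close-pair rate under the present criterion. Use cells with side of order $\delta=n^{-2/(4\alpha+q)}$. The number of cells containing at least two points has mean of order $n^2\delta^q\to\infty$. Its variance is at most its mean, since the indicators are negatively correlated. Taking one difference from each such cell gives a projection with $\beta\le C\delta^{2\alpha}$ and, with probability tending to one, $\nu\ge cn^2\delta^q$. By (2·1), its maximum mean squared error is $O_p\{n^{-8\alpha/(4\alpha+q)}\}$.

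## References

Aronow, P. M. & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Buckley, M. J., Eagleson, G. K. & Silverman, B. W. (1988). The estimation of residual variance in nonparametric regression. *Biometrika* **75**, 189–99.

Buzano, M. L. (1974). Generalizzazione della diseguaglianza di Cauchy–Schwarz. *Rend. Sem. Mat. Univ. Politec. Torino* **31**, 405–9.

Carter, C. K. & Eagleson, G. K. (1992). A comparison of variance estimators in nonparametric regression. *J. R. Statist. Soc.* B **54**, 773–80.

Dobriban, E., Mukherjee, R., Robins, J. M. & Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donoho, D. L., Liu, R. C. & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–37.

Donoho, D. L. & Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

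Golubev, Y. & Krymova, E. (2017). On estimation of the noise variance in high-dimensional linear models (in Russian). arXiv:1711.09208.

Hall, P. & Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415–9.

Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* **1**, 164–74.

Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plan. Inf.* **13**, 297–318.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Prob. Info. Transmission* **16**, 120–33.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Schoot Uiterkamp, M. H. H. (2025). A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Math. Oper. Res.* **50**, 252–76.

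Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–618.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13**, 970–83.

Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–64.
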